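\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{Separability and a Short Proof of the Spectral Certificate
for Cyclic Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cyclic coordinate descent converges linearly on box-constrained convex
quadratics, and a recent theorem of Gladin and Ibodova bounds its contraction
factor by one eigenvalue. We give a simpler proof of that theorem, with the
same hypotheses and constants. On all the segments searched during a sweep,
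the objective coincides with half the squared distance to a single point, plus
a constant. The sweep therefore ends at the projection of that point onto the
box, and the Pythagorean inequality supplies both estimates that the theorem
needs. The proof uses no gradients, Taylor expansions, or telescoping sums.
The same argument also leads to a transposed certificate, which is exact on the
singular family where the original one is asymptotically sharp.
\end{abstract}

\section{Introduction}

The dual of a support vector machine (SVM) without an intercept is a convex
quadratic on a box, and it is commonly solved by minimizing over one coordinate
at a time \citep{hsieh2008}. In cyclic order this method converges linearly,
whether or not the Hessian is singular \citep{wanglin2014}.
\citet[Theorem~1]{gladin2026} quantify the rate on a given instance. Their
\emph{spectral certificate} is an eigenvalue built from the triangular part of
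the Hessian and a matrix that bounds the objective gap from below.

Their proof follows the sweep update by update. It records the sign of each
partial derivative after clipping, adds up the individual decreases, and
computes how later updates disturb earlier derivatives.

We avoid this bookkeeping by reducing to the separable case, where one sweep
finds the minimizer. The mixed terms of a quadratic can be cancelled by a
correction that vanishes wherever the sweep searches. The sweep cannot tell the
objective from the corrected function, so it minimizes the latter exactly.

This observation gives two results.
\begin{itemize}
\item The main one is a short, self-contained proof of the full spectral
certificate (Theorem~\ref{thm:main}). Singular Hessians, multiple minimizers,
and clipping need no separate treatment.
\item As a by-product, we obtain a certificate with the triangular matrix
transposed (Theorem~\ref{thm:transposed}). It equals the true worst-case factor
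on the two-coordinate SVM family of \citet{gladin2026}
(Proposition~\ref{prop:family}). The main proof does not depend on it.
\end{itemize}

\subsection{Related work}

\paragraph{One-sweep inequalities.}
Treating a sweep as one step of a matrix splitting method is classical
\citep{luotseng1992}. In that framework, \citet[Lemma~1]{yuan2017} compare the
endpoint of a sweep with an arbitrary point, and they obtain descent by
choosing that point to be the start. Our inequality \eqref{eq:key} is an
equivalent form of their inequality~(10) in the Gauss--Seidel case. Our
contribution is its derivation from a separable function, which we have not
seen elsewhere. The closing step of our proof, which absorbs a fraction of the
gap through the growth bound, is due to \citet{gladin2026}.
\citet{park2026} extends the identity of \citet{xu2002} to composite
quadratics and characterizes the worst contraction over all linear terms. That
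analysis covers far more general methods, and it also expands the quadratic at
every intermediate iterate.

\paragraph{Sweeps and proximal steps.}
Proximal interpretations are known for alternating minimization over two blocks
\citep{chambolle2015} and for symmetric Gauss--Seidel cycles
\citep{lisuntoh2019}. The proof of Theorem~\ref{thm:transposed} uses a
comparison in the same spirit. It tests that comparison on the segment from the
iterate to an optimizer, a standard device for proximal methods
\citep{nesterov2013}.

\paragraph{Notation.}
Norms are Euclidean for vectors and spectral for matrices. The symbols
$\succeq$ and $\succ$ refer to the semidefinite order, $\lambda_{\max}$ is the
largest eigenvalue, and $\Pi_P(w)$ is the point of a closed convex set $P$
nearest to $w$.

\section{Problem and searched segments}
\label{sec:problem}

Following \citet{gladin2026}, consider
\begin{equation}
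 \min_{x\in\cB}f(x),\qquad f(x)=\tfrac12x^\top Hx-a^\top x,\qquad
 \cB=\prod_{i=1}^p[0,r_i],
 \label{eq:problem}
\end{equation}
with $a\in\R^p$, $r_i>0$, and a symmetric $H\succeq0$ of unit diagonal. Thus
$H=I+T+T^\top$ with $T$ strictly lower triangular. Let $f_*$ be the minimum,
$X_*$ the set of minimizers, $\Delta(x)=f(x)-f_*$, and $\bar x=\Pi_{X_*}(x)$.

A \emph{sweep} maps $x\in\cB$ to $y=\cC(x)$. For $k=1,\ldots,p$ in turn, $y_k$
is the value of $t$ that minimizes $f$ on the segment
\begin{equation}
 L_k=\{(y_1,\ldots,y_{k-1},t,x_{k+1},\ldots,x_p):0\leq t\leq r_k\}.
 \label{eq:segments}
\end{equation}
Because $H_{kk}=1$, this is the clipped update in
\citet[equation~(3)]{gladin2026}. Note that $x\in L_1$ and $y\in L_p$.

We need one elementary fact, the Pythagorean inequality. If $y=\Pi_{\cB}(w)$
and $z\in\cB$, then each $y_k$ lies between $w_k$ and $z_k$, so
\begin{equation}
 \|z-w\|^2\geq\|y-w\|^2+\|z-y\|^2.
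 \label{eq:pythagoras}
\end{equation}

\section{A separable function gives the spectral certificate}
\label{sec:main}

A symmetric $M\succeq0$ is a \emph{growth matrix} if
\begin{equation}
 2\Delta(x)\geq(x-\bar x)^\top M(x-\bar x)\qquad(x\in\cB).
 \label{eq:growth}
\end{equation}

\begin{theorem}[\citealp{gladin2026}]
\label{thm:main}
Let $M$ be a growth matrix with $H+M\succ0$, and let $0<\theta<1$. Then
$G=H+\theta M$ is positive definite. With
$\lambda=\lambda_{\max}(TG^{-1}T^\top)$ and $A=\lambda/(1-\theta)$, all
$x\in\cB$ satisfy
\begin{equation}
 \Delta(\cC(x))\leq\frac A2\|\cC(x)-x\|^2
 \qquad\text{and}\qquad
 \Delta(\cC(x))\leq\frac{A}{1+A}\,\Delta(x).
 \label{eq:certificate}
\end{equation}
\end{theorem}

\begin{proof}
Fix $x$ and $y=\cC(x)$, and define
\[
 \psi(z)=f(z)-(z-x)^\top T(z-y)
        =f(z)-\sum_{j<i}H_{ij}(z_i-x_i)(z_j-y_j).
\]
The sum cancels the mixed terms $H_{ij}z_iz_j$ of $f$, so
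$\psi(z)=\tfrac12\|z-w\|^2+c$ for some $w$ and $c$. Each summand vanishes on
every $L_k$, since $j<i$ forces $j<k$ or $i>k$. Hence $\psi=f$ on $L_k$, and
$y_k$ minimizes $(t-w_k)^2$ over $[0,r_k]$. That is, $y=\Pi_{\cB}(w)$, and
\eqref{eq:pythagoras} reads
\begin{equation}
 \psi(z)\geq f(y)+\tfrac12\|z-y\|^2\qquad(z\in\cB).
 \label{eq:key}
\end{equation}
Put $s=y-x$ and $e=y-\bar y$. The choices $z=x$ and $z=\bar y$ give
\begin{align}
 \tfrac12\|s\|^2&\leq\Delta(x)-\Delta(y),
 \label{eq:descent}\\
 2\Delta(y)&\leq2(s-e)^\top Te-\|e\|^2=2s^\top Te-e^\top He.
 \label{eq:gap}
\end{align}
Now $G\succeq\theta(H+M)\succ0$, and
$\|G^{-1/2}T^\top s-G^{1/2}e\|^2\geq0$ yields
$2s^\top Te\leq\lambda\|s\|^2+e^\top Ge$. By \eqref{eq:gap} and
\eqref{eq:growth},
\[
 2\Delta(y)\leq\lambda\|s\|^2+\theta\,e^\top Me
           \leq\lambda\|s\|^2+2\theta\Delta(y).
\]
This is the first bound in \eqref{eq:certificate}. With \eqref{eq:descent} it
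gives $\Delta(y)\leq A(\Delta(x)-\Delta(y))$, which is the second.
\end{proof}

\subsection{Comparison and scope}

The simplification lies in the part of the proof that concerns the algorithm,
namely \eqref{eq:descent} and \eqref{eq:gap}.
\citet[Appendix~A]{gladin2026} reach these estimates in four steps: a signed
optimality condition at each intermediate iterate, an expansion of each update
summed over the sweep, an identity for the later change in each partial
derivative, and a second expansion at the endpoint. One could instead import
the lemma of \citet{yuan2017}. Its proof needs the stationarity system of the
sweep, a subgradient inequality, and a chain of matrix rearrangements, and
descent then takes one more matrix identity.

Here those computations are replaced by two facts that can be read off the
definition of $\psi$: it has no mixed terms, and it equals $f$ on the searched
segments. The center $w$ is never computed. The definition also explains why
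$T$ appears. For $i\neq j$, the product $(z_i-x_i)(z_j-y_j)$ vanishes
throughout the sweep provided that $j$ is updated before $i$.

The proof extends to $f(z)+\sum_ih_i(z_i)$ with proper closed convex $h_i$, as
in the lasso, whenever a minimizer exists. The box is replaced by the domain of
the new objective, to which the sweep, the gap, and \eqref{eq:growth} now
refer. The corrected function $\psi$ is still separable, so $y$ minimizes it.
It is also $1$-strongly convex, which gives \eqref{eq:key}. The rest is
unchanged.

\section{A transposed certificate}
\label{sec:transposed}

The proof above applies the growth bound at the end of the sweep. The form of
\eqref{eq:key} makes it just as easy to apply it at the start. Let $\chi_*$ be
the supremum of $\Delta(\cC(x))/\Delta(x)$ over $\cB\setminus X_*$.

\begin{theorem}
\label{thm:transposed}
Under the hypotheses of Theorem~\ref{thm:main}, put
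$\mu=\lambda_{\max}(T^\top G^{-1}T)$. Then
\begin{equation}
 1-\chi_*\geq\frac{1+(1-\theta)\mu}{(1+\mu)^2}
 =\frac{1-\theta}{1-\theta+\mu}
  +\frac{\theta^2\mu}{(1+\mu)^2(1-\theta+\mu)}.
 \label{eq:transposed}
\end{equation}
\end{theorem}
\noindent\emph{Proof sketch.} Inequality \eqref{eq:key} implies
$f(\cC(x))\leq f(z)+\tfrac12\|T^\top(z-x)\|^2$ for all $z\in\cB$. Take
$z=(\mu x+\bar x)/(1+\mu)$ and use \eqref{eq:growth} at $x$.
Appendix~\ref{app:transposed} gives the complete argument.

\medskip
Reversing the coordinate order exchanges $T$ and $T^\top$. The term
$(1-\theta)/(1-\theta+\mu)$ is therefore the decrease that
Theorem~\ref{thm:main} guarantees for the order $p,\ldots,1$. Consequently, a
contraction factor certified by Theorem~\ref{thm:main} for one order is also
valid for the opposite order.

\subsection{Exactness on a singular family}

For $0<\delta\leq1/4$ and $r=1/(1+\delta)$, \citet[Theorem~4]{gladin2026} study
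\begin{equation}
 H=\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad
 a=\begin{bmatrix}1\\1+\delta\end{bmatrix},\qquad
 \cB=[0,1]\times[0,r],\qquad
 M=H+\diag(0,2\nu),
 \label{eq:family}
\end{equation}
where $\nu=\delta/r$. They find $1-\chi_*=\nu/2$ by computing the sweep from
every starting point, and show that their certificate matches this value to
leading order as $\delta\downarrow0$. The transposed certificate, with the same
$M$, has no loss.

\begin{proposition}
\label{prop:family}
For \eqref{eq:family} and $\theta=1/(2-2\nu)$, inequality
\eqref{eq:transposed} is an equality, with value $\nu/2$.
\end{proposition}
The calculation is in Appendix~\ref{app:family}.

\section{Discussion}

Each sweep on a quadratic exactly minimizes a separable function that agrees
with the objective on the searched segments. The spectral certificate follows
from this fact by the Pythagorean inequality and one nonnegative square. Since
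the separable function depends on the endpoint of the sweep, it is a tool for
analysis and does not change how the sweep is computed. We have not tested
whether the transposed certificate improves the numerical bounds on SVM
datasets.

\begin{thebibliography}{10}

\bibitem[Chambolle and Pock(2015)]{chambolle2015}
Antonin Chambolle and Thomas Pock.
A remark on accelerated block coordinate descent for computing the proximity
operators of a sum of convex functions.
\emph{SMAI Journal of Computational Mathematics}, 1:29--54, 2015.

\bibitem[Gladin and Ibodova(2026)]{gladin2026}
Egor Gladin and Eva Ibodova.
Boundary geometry and global rates of cyclic coordinate descent for SVM duals,
2026. arXiv:2609.39240.

\bibitem[Hsieh et~al.(2008)]{hsieh2008}
Cho-Jui Hsieh, Kai-Wei Chang, Chih-Jen Lin, S.~Sathiya Keerthi, and
S.~Sundararajan.
A dual coordinate descent method for large-scale linear SVM.
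In \emph{International Conference on Machine Learning}, pages 408--415, 2008.

\bibitem[Li et~al.(2019)]{lisuntoh2019}
Xudong Li, Defeng Sun, and Kim-Chuan Toh.
A block symmetric Gauss--Seidel decomposition theorem for convex composite
quadratic programming and its applications.
\emph{Mathematical Programming}, 175:395--418, 2019. arXiv:1703.06629.

\bibitem[Luo and Tseng(1992)]{luotseng1992}
Zhi-Quan Luo and Paul Tseng.
Error bound and convergence analysis of matrix splitting algorithms for the
affine variational inequality problem.
\emph{SIAM Journal on Optimization}, 2(1):43--54, 1992.

\bibitem[Nesterov(2013)]{nesterov2013}
Yurii Nesterov.
Gradient methods for minimizing composite functions.
\emph{Mathematical Programming}, 140:125--161, 2013.

\bibitem[Park(2026)]{park2026}
Jongho Park.
A sharp convergence estimate for successive subspace correction methods for
composite quadratic optimization, 2026. arXiv:2612.49630.

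\bibitem[Wang and Lin(2014)]{wanglin2014}
Po-Wei Wang and Chih-Jen Lin.
Iteration complexity of feasible descent methods for convex optimization.
\emph{Journal of Machine Learning Research}, 15:1523--1548, 2014.

\bibitem[Xu and Zikatanov(2002)]{xu2002}
Jinchao Xu and Ludmil Zikatanov.
The method of alternating projections and the method of subspace corrections in
Hilbert space.
\emph{Journal of the American Mathematical Society}, 15(3):573--597, 2002.

\bibitem[Yuan et~al.(2017)]{yuan2017}
Ganzhao Yuan, Wei-Shi Zheng, and Bernard Ghanem.
A matrix splitting method for composite function minimization.
In \emph{IEEE Conference on Computer Vision and Pattern Recognition}, 2017.
Numbering follows arXiv:1612.02317.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Proof of the transposed certificate}
\label{app:transposed}

Let $y=\cC(x)$. For every $z\in\cB$, inequality \eqref{eq:key} gives
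\begin{equation}
 f(y)\leq f(z)-(z-x)^\top T(z-y)-\tfrac12\|z-y\|^2
     \leq f(z)+\tfrac12\|T^\top(z-x)\|^2.
 \label{eq:proximal}
\end{equation}
Put $d=x-\bar x$, $t=1/(1+\mu)$, and $z=x-td\in\cB$. Since $f$ is quadratic and
$\Delta(\bar x)=0$,
\[
 \Delta(z)=(1-t)\Delta(x)-\tfrac12t(1-t)\,d^\top Hd.
\]
Since $\mu=\|T^\top G^{-1/2}\|^2$, the growth bound \eqref{eq:growth} gives
\[
 \|T^\top d\|^2\leq\mu\,d^\top Gd\leq\mu\,d^\top Hd+2\theta\mu\,\Delta(x).
\]
Insert both into \eqref{eq:proximal}. The terms in $d^\top Hd$ cancel because
$t\mu=1-t$, leaving
\[
 \Delta(y)\leq(1-t+t^2\theta\mu)\Delta(x)
 =\left(1-\frac{1+(1-\theta)\mu}{(1+\mu)^2}\right)\Delta(x).
\]
The second expression in \eqref{eq:transposed} follows from
$(1+u\mu)(u+\mu)-u(1+\mu)^2=(1-u)^2\mu$ with $u=1-\theta$.
\hfill$\square$

\section{Two-coordinate calculation}
\label{app:family}

We prove Proposition~\ref{prop:family}. For \eqref{eq:family},
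$f(x)=\tfrac12(x_1+x_2-1)^2-\delta x_2-\tfrac12$. The only minimizer is
therefore $x_*=(1-r,r)^\top$. With $d=x-x_*$ and $|d_2|\leq r$,
\[
 \Delta(x)=\tfrac12(d_1+d_2)^2+\delta|d_2|
 \geq\tfrac12d^\top Hd+\nu d_2^2=\tfrac12d^\top Md.
\]
Thus $M$ is a growth matrix, and it is positive definite. The stated $\theta$
lies in $(0,1)$ because $\nu=\delta(1+\delta)\leq5/16$.

The matrix $G=(1+\theta)H+\diag(0,2\theta\nu)$ has determinant
$2\theta\nu(1+\theta)$, and the only nonzero entry of $T$ is $T_{21}=1$. Hence
$\mu=(G^{-1})_{22}=1/(2\theta\nu)$. It follows that $\theta\mu=1/(2\nu)$ and
$1+\mu=1/\nu$, so \eqref{eq:transposed} reads
\[
 1-\chi_*\geq\nu^2\left(\frac1\nu-\frac1{2\nu}\right)=\frac\nu2.
\]
For the converse, use the start $(1,0)^\top$ identified by \citet{gladin2026}.
One sweep moves it to $(1,\delta)^\top$ and lowers the gap from $\delta r$ to
$\delta r-\delta^2/2$. Therefore $1-\chi_*\leq\delta/(2r)=\nu/2$.
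\hfill$\square$

\end{document}
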